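\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Regularity Conditions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Yo}{\mathcal{Y}_0}

\title{\textbf{An Elementary Proof of the Uniform Rate for Local Likelihood Estimation of Covariate-Dependent Copula Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
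\maketitle

\begin{abstract}
In a conditional copula model, the dependence parameter is an unknown smooth function of $s$ covariates, commonly estimated by local polynomial likelihood of degree $p$. Muia (2026) derives the uniform rate $h^{p+1}+\{\log(1/h)/(Nh^s)\}^{1/2}$ for this estimator from entropy bounds and maximal inequalities for three empirical processes. We prove it from one union bound for the score and one inequality for strongly concave functions. The proof is self-contained, uses no empirical process theory, and never examines the sample Hessian. It covers every polynomial degree and every local maximizer, and it does not require undersmoothing. Our hypotheses are implied by those used in the original proof. They include a boundedness condition that the original proof invokes but the original statement omits. An example shows that the conclusion is false if nothing takes its place.
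\end{abstract}

\section{Introduction}

A copula describes the dependence that remains in a random vector once its marginal distributions have been standardized \citep{sklar}. When covariates are observed, the same description applies to the conditional distribution \citep{patton}. A convenient model then fixes a parametric copula family and lets its parameter be a smooth function $\theta(y)$ of the covariate. \citet{acar} and \citet{abegaz} estimate this function by local polynomial likelihood and study the estimator at a fixed covariate value.

Uniform results have a long history in neighboring problems. \citet{hjs} obtain uniform rates for kernel $M$-smoothers, and \citet{masry} does so for multivariate local polynomial regression. \citet{cvk} construct confidence bands from local polynomial likelihood estimators, and \citet{klx} prove a uniform Bahadur representation for local polynomial $M$-regression.

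For conditional copulas with a covariate in $\R^s$, the main theorem of \citet[Theorem~4.6]{muia} asserts that, on a compact set $\Yo$,
\[
\sup_{y\in\Yo}|\hat\theta(y)-\theta(y)|
=O_p\!\left(h^{p+1}+\sqrt{\frac{\log(1/h)}{Nh^s}}\right).
\]
Here $N$ is the sample size, $h$ the bandwidth and $p$ the polynomial degree. That paper bounds the entropy of three function classes, belonging to the log-likelihood, the score and the Hessian, and applies a chaining inequality to each. It then shows that the sample Hessian is uniformly invertible and inverts a Taylor expansion of the score equation.

We give a shorter proof, based on two observations. First, curvature is needed only for the \emph{population} criterion. Adding its strong concavity inequality to the first-order condition for the estimator bounds the error by the largest deviation of the score from its mean. The log-likelihood process, the Hessian process and the matrix inversion all drop out. Second, the desired rate already contains $h^{p+1}$, so a discretization error of that order costs nothing. A single grid, of size polynomial in $1/h$, achieves this accuracy. A union bound therefore replaces the entropy and chaining arguments. The only tail bound required is Markov's inequality.

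Both tools are classical, and our contribution is to show that they suffice for this theorem. The deterministic step is the stability estimate for strongly monotone variational inequalities \citep{ls}. Related arguments control stationary points of nonconvex criteria in \citet{lw} and \citet{mbm}. Closest to our use is \citet[Proposition~1]{fss}, where uniform convergence of gradients is combined with a curvature condition on the population risk alone. For local constant fits, \citet{hjs} already pass from uniform control of an estimating function to its root. Discretization followed by a Bernstein-type bound is standard for kernel averages \citep{masry,hansen}.

Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:main} lists the hypotheses, explains two corrections that the original statement requires, and gives the whole proof. Section~\ref{sec:disc} comments on the result. The Appendix examines the hypotheses and is not used in the proof.

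\section{Model Setup and the Local Likelihood Estimator}\label{sec:setup}

Let $(U_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(U,Y)\in(0,1)^n\times\R^s$. Given $Y=y$, the vector $U$ has copula density $c(\cdot\mid\theta(y))$, where $\theta(y)=\psi^{-1}(\nu(y))$. The inverse link $\psi^{-1}$ is known, and the real-valued calibration function $\nu$ is unknown. Put
\[
\ell(\theta,u)=\log c(u\mid\theta),\qquad m(t,u)=\ell(\psi^{-1}(t),u),
\]
and let primes denote derivatives in the first argument.

Let $\phi_p(v)=(v^\alpha)_{|\alpha|\le p}\in\R^{d_p}$ be the vector of monomials of degree at most $p$, and let $e_0$ select the constant term. For a kernel $K$ and a bandwidth $h=h_N$, the scaled local log-likelihood and its mean are
\[
\tilde L_N(\gamma;y)=\frac1{Nh^s}\sum_{i=1}^N
m\bigl(\phi_p(Y_i-y)^\top\gamma,U_i\bigr)K\!\left(\frac{Y_i-y}{h}\right),
\qquad Q(\gamma;y)=\E\tilde L_N(\gamma;y).
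\]
The point $y$ ranges over a compact set $\Yo\subset\R^s$, and $\gamma$ over a compact convex set $\Gamma\subset\R^{d_p}$.

Let $\hat\gamma(y)$ be any local or global maximizer of $\tilde L_N(\cdot;y)$ over $\Gamma$, possibly on the boundary. Any root in $\Gamma$ of the score equation is also allowed. The estimators are
\[
\hat\nu(y)=e_0^\top\hat\gamma(y),\qquad \hat\theta(y)=\psi^{-1}(\hat\nu(y)).
\]

There are two natural targets. The maximizer $\gamma^*(y)$ of $Q(\cdot;y)$ over $\Gamma$ gives $\nu^*(y)=e_0^\top\gamma^*(y)$ and $\theta^*(y)=\psi^{-1}(\nu^*(y))$. The Taylor vector $\gamma^\circ(y)=(\partial^\alpha\nu(y)/\alpha!)_{|\alpha|\le p}$ gives the true values $\nu(y)$ and $\theta(y)$. Theorem~4.6 of \citet{muia} is stated for the first target, and the proof of Lemma~4.4 there identifies $\gamma^*$ with $\gamma^\circ$. The two differ in general, so we treat both.

Finally, write
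\[
r_N=\sqrt{\frac{\log(1/h)}{Nh^s}},\qquad
D=\operatorname{diag}\bigl(h^{|\alpha|}\bigr)_{|\alpha|\le p}.
\]
The matrix $D$ is the usual scaling of local polynomial coefficients \citep{fg}. It satisfies $\phi_p(hv)=D\phi_p(v)$ and leaves the intercept unchanged.

\section{Main Results}\label{sec:main}

Throughout, $N$ is large, so that in particular $h\le1/2$. The letter $C$ denotes constants that do not depend on $N$, $y$ or the coefficient vector. We keep the numbering of the conditions in \citet{muia}. Clauses in square brackets belong to the original conditions but are \emph{not assumed} in this section.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(R1)] $Y$ has a density $f$ that is continuous near $\Yo$ \textup{[}and positive on $\Yo$\textup{]}.
\item[(R2)] $K$ is Lipschitz on $\R^s$ and vanishes outside $[-1,1]^s$. \textup{[}It is symmetric and has integral one.\textup{]}
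\item[(R3)] $h\to0$ and $r_N\to0$. \textup{[}Also $Nh^{s+2(p+1)}\to0$.\textup{]}
\item[(R4)] $\nu$ is $C^{p+1}$ near $\Yo$. \textup{[}It is $C^{p+2}$ there, with bounded derivatives.\textup{]}
\item[(R5)] Each $\ell(\cdot,u)$ is $C^2$ on a compact set $\Theta_0\supset\theta(\Yo)$. \textup{[}On $\Theta_0$, $|\ell'|\le M_1(u)$ and $|\ell''|\le M_2(u)$, with $M_1(U)$ and $M_2(U)$ square integrable. The function $\sigma^2(y)=-\E\{\ell''(\theta(y),U)\mid Y=y\}$ is continuous and positive on $\Yo$.\textup{]}
\item[(R6)] $\psi^{-1}$ is $C^2$ \textup{[}and strictly monotone\textup{]}.
\item[(R7)] For some $c_H>0$ not depending on $N$,
\[
-x^\top\nabla_\gamma^2Q(\gamma;y)\,x\ge c_H\|Dx\|^2
\qquad(x\in\R^{d_p},\ \gamma\in\Gamma,\ y\in\Yo).
\]
\textup{[}The map $y\mapsto\gamma^*(y)$ is continuous.\textup{]}
\item[(R8)] $\ell$, $\ell'$ and $\ell''$ are bounded on $\Theta_0\times(0,1)^n$.
\end{enumerate}
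\end{assumption}

The set $\Theta_0$ is understood to contain the parameter values at which the likelihood is evaluated. Precisely, there is a fixed nondegenerate compact interval $I$ with $\psi^{-1}(I)\subset\Theta_0$ that contains $\phi_p(z-y)^\top\gamma$ and $\nu(z)$ whenever $\gamma\in\Gamma$, $y\in\Yo$ and $\|z-y\|_\infty\le h$. The original argument uses this convention in the proofs of its Lemmas~4.1 and~4.4, and the convexity of $\Gamma$ in the proof of its Lemma~4.5.

\begin{remark}[Relation to the original statement]\label{rem:hyp}
Two corrections are needed.

(a) The original proof uses (R7) with $\|x\|^2$ in place of $\|Dx\|^2$. This implies our version, since $\|Dx\|\le\|x\|$, but it cannot hold when $p\ge1$. Indeed, under (R8) the diagonal entry of $\nabla^2_\gamma Q$ for a linear monomial is $O(h^2)$. The printed condition, which concerns $h^s\nabla^2_\gamma Q$, is stronger still. Our weaker version can be satisfied. For example, (R7) and (R8) hold for $c(u\mid\theta)=1+\theta(1-2u_1)(1-2u_2)$ if $f>0$ on $\Yo$, $K$ is a probability density, and the link is the identity on $I\subset(-1,1)$, because then $-\E\{m''(t,U)\mid Y\}\ge1/36$. Appendix~\ref{app:concave} treats the alternative reading in which the constant may depend on $N$.

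(b) The original theorem lists only (R1)--(R7), but its proof rests on Corollary~4.3 of that paper, which assumes (R8). Proposition~\ref{prop:counter} shows that (R1)--(R7), with all bracketed clauses, do not even imply uniform consistency. We therefore retain (R8). Proposition~\ref{prop:tails} gives a substitute for unbounded scores.
\end{remark}

We work with $\beta=D\gamma$. It ranges over the convex set $B=D\Gamma$, which lies in a fixed closed ball $B_0$ centered at the origin. By (R6) and (R8), $m'(\cdot,u)$ is bounded and Lipschitz on $I$, uniformly in $u$. Extend it to $\R$ by making it constant on each side of $I$, and define
\[
G(v,\beta,u)=m'\bigl(\phi_p(v)^\top\beta,u\bigr)\,\phi_p(v)K(v).
\]
This function does not depend on $N$. By (R2), it vanishes for $v\notin[-1,1]^s$, and it is bounded and Lipschitz in $(v,\beta)\in\R^s\times B_0$, uniformly in $u$. Put
\[
S_N(\beta;y)=\frac1{Nh^s}\sum_{i=1}^NG\!\left(\frac{Y_i-y}{h},\beta,U_i\right),
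\qquad S(\beta;y)=\E S_N(\beta;y).
\]
On $B$, these are the gradients of $\tilde L_N$ and $Q$ with respect to $\beta$. Condition (R8) justifies differentiation under the expectation.

\begin{lemma}\label{lem:score}
Under Conditions~\ref{ass},
\[
\Delta_N:=\sup_{y\in\Yo}\sup_{\beta\in B_0}\|S_N(\beta;y)-S(\beta;y)\|=O_p(h^{p+1}+r_N).
\]
\end{lemma}

\begin{proof}
Divide $\R^{s+d_p}$ into cubes of side $h^{s+p+2}$, and choose a point of $\Yo\times B_0$ in each cube that meets this set. The resulting set $T$ has at most $h^{-A}$ points, for a constant $A$. Both $S_N$ and $S$ are Lipschitz in $(y,\beta)$ with constant $Ch^{-s-1}$, so
\begin{equation}\label{eq:grid}
\Delta_N\le Ch^{p+1}+\max_T\|S_N-S\|.
\end{equation}

Fix $(y,\beta)\in T$, a coordinate and a sign, and let $\xi_i$ be that coordinate of $\pm G((Y_i-y)/h,\beta,U_i)$. By (R1),
\begin{equation}\label{eq:window}
\PP(\|Y-y\|_\infty\le h)\le Ch^s\qquad(y\in\Yo).
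\end{equation}
Hence $\E\xi_i^2\le C_1h^s$ for a constant $C_1$. Also $|r_N\xi_i|\le1$, because $r_N\to0$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\E e^{r_N\xi_i}\le\exp\bigl(r_N\E\xi_i+C_1h^sr_N^2\bigr).
\]
By independence, Markov's inequality and the identity $Nh^sr_N^2=\log(1/h)$,
\[
\PP\left\{\frac1{Nh^s}\sum_{i=1}^N(\xi_i-\E\xi_i)>xr_N\right\}
\le\exp\{(C_1-x)Nh^sr_N^2\}=h^{x-C_1}.
\]
Take $x=C_1+A+1$ and sum over the points, coordinates and signs. With probability at least $1-2d_ph$, the maximum in \eqref{eq:grid} is at most $\sqrt{d_p}\,xr_N$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Conditions~\ref{ass}, for every integer $p\ge0$,
\[
\sup_{y\in\Yo}|\hat\nu(y)-\nu^*(y)|+\sup_{y\in\Yo}|\hat\theta(y)-\theta^*(y)|
=O_p\!\left(h^{p+1}+\sqrt{\frac{\log(1/h)}{Nh^s}}\right).
\]
If $\Gamma$ contains $\gamma^\circ(y)$ for all $y\in\Yo$, the same bound holds with the true functions $\nu,\theta$ in place of $\nu^*,\theta^*$. In both cases the error tends to zero uniformly in probability, and $\log(1/h)$ may be replaced by $\log N$.
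\end{theorem}

\begin{proof}
Fix $y\in\Yo$ and suppress it. Write $\hat\beta=D\hat\gamma$, $\beta^*=D\gamma^*$ and $\beta^\circ=D\gamma^\circ$. Integrating (R7) along a segment gives
\begin{equation}\label{eq:mono}
c_H\|\beta-b\|^2\le\{S(b)-S(\beta)\}^\top(\beta-b)\qquad(\beta,b\in B).
\end{equation}
Since $B$ is convex, the estimator satisfies the first-order condition $0\le S_N(\hat\beta)^\top(\hat\beta-b)$ for all $b\in B$. Adding this to \eqref{eq:mono} at $\beta=\hat\beta$, we get
\begin{equation}\label{eq:key}
c_H\|\hat\beta-b\|^2\le S(b)^\top(\hat\beta-b)+\Delta_N\|\hat\beta-b\|\qquad(b\in B).
\end{equation}

\medskip\noindent\textit{Population maximizer.}
Take $b=\beta^*$. Its own first-order condition is $S(\beta^*)^\top(\hat\beta-\beta^*)\le0$, so
\begin{equation}\label{eq:star}
\|\hat\beta-\beta^*\|\le\Delta_N/c_H.
\end{equation}

\medskip\noindent\textit{True calibration function.}
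Take $b=\beta^\circ$. By (R8), the identity $\int e^{m(t,u)}\,du=1$ may be differentiated on $I$. This gives
\begin{equation}\label{eq:unbiased}
\E\{m'(\nu(z),U)\mid Y=z\}=0\qquad(\|z-y\|_\infty\le h).
\end{equation}
By Taylor's theorem, $|\phi_p(v)^\top\beta^\circ-\nu(y+hv)|\le Ch^{p+1}$ on $[-1,1]^s$. Since $m'$ is Lipschitz, \eqref{eq:unbiased} and \eqref{eq:window} yield
\[
\|S(\beta^\circ)\|\le Ch^{p+1}\,h^{-s}\,\PP(\|Y-y\|_\infty\le h)\le Ch^{p+1}.
\]
Thus \eqref{eq:key} gives
\begin{equation}\label{eq:circ}
\|\hat\beta-\beta^\circ\|\le(Ch^{p+1}+\Delta_N)/c_H.
\end{equation}

\medskip\noindent\textit{Conclusion.}
The right sides of \eqref{eq:star} and \eqref{eq:circ} depend neither on $y$ nor on the choice of $\hat\gamma$. By Lemma~\ref{lem:score}, they are $O_p(h^{p+1}+r_N)$. The intercepts of $\hat\beta$, $\beta^*$ and $\beta^\circ$ are $\hat\nu(y)$, $\nu^*(y)$ and $\nu(y)$, which proves the bounds for $\hat\nu$. These three numbers lie in $I$, where $\psi^{-1}$ is Lipschitz, and the bounds for $\hat\theta$ follow. Finally, (R3) makes the rate tend to zero and forces $Nh^s\ge1$ eventually, so that $\log(1/h)\le\log N$.
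\end{proof}

\begin{corollary}\label{cor:tau}
If Kendall's tau $\tau(\theta)$ of the copula family is $C^1$ on $\Theta_0$, then the bounds of Theorem~\ref{thm:main} also hold with $\tau\circ\hat\theta$, $\tau\circ\theta^*$ and $\tau\circ\theta$ in place of $\hat\theta$, $\theta^*$ and $\theta$.
\end{corollary}

\begin{proof}
The function $\tau\circ\psi^{-1}$ is Lipschitz on $I$.
\end{proof}

\section{Discussion}\label{sec:disc}

Lemma~\ref{lem:score} takes the place of the three empirical process bounds in \citet{muia} and of the maximal inequality on which they rest. Inequality~\eqref{eq:key} takes the place of the expansion of the score equation, the eigenvalue perturbation bound and the matrix inversion. Avoiding the sample Hessian is what makes the grid argument so short. The hypotheses make $\ell'$ Lipschitz in $\theta$ but make $\ell''$ only continuous, so the Hessian would need a separate equicontinuity argument or a third derivative.

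The proof also gives more than the original statement. The degree $p$ need not be odd, the kernel need not be symmetric, and $\nu$ needs one derivative fewer. The bandwidth $h\asymp(\log N/N)^{1/(s+2p+2)}$, which balances the two terms and violates the bracketed part of (R3), is allowed. It gives the rate $(\log N/N)^{(p+1)/(s+2p+2)}$. Moreover, \eqref{eq:circ} shows that $\alpha!\,\hat\gamma_\alpha$ estimates $\partial^\alpha\nu$ uniformly at the rate $h^{-|\alpha|}(h^{p+1}+r_N)$.

Without (R8), the example below refutes the conclusion for global maximizers with a kernel that changes sign, and for local maximizers with the Epanechnikov kernel. We have not determined whether (R1)--(R7) suffice if one restricts attention to both nonnegative kernels and global maximizers.

\appendix
\section{Appendix}

In this appendix, references to (R1)--(R7) include the bracketed clauses.

\subsection{Square-integrable envelopes are not enough}

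\begin{proposition}\label{prop:counter}
Let $s=p=1$, and let $K$ satisfy \textup{(R2)} with $\mu_2=\int v^2K(v)\,dv>0$. There are a copula model and a bandwidth sequence satisfying \textup{(R1)--(R7)}, with $\nu=\nu^*=0$, such that with probability at least $1/3-o(1)$ the following holds at some $y\in\Yo$.
\begin{enumerate}
\item[(i)] If $K(0)<0$, every global maximizer over $\Gamma$ has $|\hat\nu(y)|>1/4$.
\item[(ii)] If $K(0)>0$, some local maximizer over $\Gamma$ has $\hat\nu(y)>1/2$.
\end{enumerate}
\end{proposition}

Case (i) includes $K(v)=\frac34(1-v^2)_+(10v^2-1)$, for which $\mu_2=23/35$. Case (ii) includes the Epanechnikov kernel.

\begin{proof}
\textit{The model.}
Let $\Phi$ be the standard normal distribution function and let $\varepsilon>0$ be small. For $u\in(0,1)^3$ and $\theta\in\R$, put
\[
w=\varepsilon u_1^{-1/6},\qquad
\zeta=\Phi^{-1}\bigl((u_2+u_3)\bmod1\bigr),\qquad
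a=\theta+w\sin(\pi\theta),
\]
with $\zeta=0$ when $u_2+u_3=1$. Define $\ell(\theta,u)=a\zeta-a^2/2$. Integrating $e^{\ell}$ over $u_2$ alone, or over $u_3$ alone, gives one. Hence $e^\ell$ is a copula density, and $\theta=0$ gives the independence copula. Take the identity link, $\nu\equiv0$, $Y$ uniform on $[-1,2]$, and
\[
\Yo=[0,1],\qquad\Gamma=[-2,2]^2,\qquad I=\Theta_0=[-4,4],\qquad h=N^{-3/4}.
\]
Conditions (R1)--(R4) and (R6) hold.

Under the true distribution, $w$, $\zeta$ and $Y$ are independent, $\zeta$ is standard normal, and $\E w^4=3\varepsilon^4$. On $\Theta_0$, the functions $|\ell|$, $|\ell'|$ and $|\ell''|$ are at most $M=C(1+w)(1+w+|\zeta|)$, which is square integrable. Also $-\E\ell''(\theta,U)=\E\{(a')^2+aa''\}=1+O(\varepsilon)$ uniformly on $\Theta_0$. Therefore
\[
-D^{-1}\nabla^2_\gamma Q\,D^{-1}=\tfrac13\operatorname{diag}(1,\mu_2)+O(\varepsilon)
\]
uniformly in $N$, $\gamma$ and $y$. For a small fixed $\varepsilon$, this proves (R5) and the inequality in (R7). Since $\E\ell'(0,U)=0$, strict concavity gives $\gamma^*\equiv0$.

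\medskip\noindent\textit{One observation dominates its window.}
Let $j$ be the index of the largest $w_i$. Then $\PP(Y_j\in\Yo)=1/3$ and $\zeta_j$ is standard normal. Since $N\min_iU_{1i}=O_p(1)$, we have $N^{1/3}/w_j^2=O_p(1)$. Uniformly on $\Gamma$, the terms with $i\ne j$ contribute to $Nh\tilde L_N(\gamma;Y_j)$ at most
\[
\|K\|_\infty\sum_{i\ne j}M(U_i)\mathbf 1\{|Y_i-Y_j|\le h\}
\]
in absolute value. Conditioning on the $U_i$ shows that this sum has mean $O(Nh)=O(N^{1/4})$, so it is $o_p(w_j^2)$. The remaining term is $K(0)\ell(\gamma_0,U_j)$, where $\gamma_0$ is the intercept. Consequently
\[
\sup_{\gamma\in\Gamma}\left|\frac{Nh}{w_j^2}\tilde L_N(\gamma;Y_j)+\frac{K(0)}2\sin^2(\pi\gamma_0)\right|\xrightarrow{p}0.
\]
If $K(0)<0$, the limiting criterion is strictly larger at $\gamma_0=1/2$ than its maximum over $|\gamma_0|\le1/4$. This proves (i). If $K(0)>0$, it is strictly larger at $\gamma_0=1$ than at $\gamma_0=1/2$ and $\gamma_0=3/2$. With probability tending to one, a maximizer over $\{\gamma\in\Gamma:1/2\le\gamma_0\le3/2\}$ then has $1/2<\gamma_0<3/2$, and so is a local maximizer over $\Gamma$. This proves (ii).
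\end{proof}

\subsection{Unbounded scores}

The usual truncation of kernel averages, as in \citet{hansen}, extends the proof beyond (R8).

\begin{proposition}\label{prop:tails}
Assume \textup{(R1)--(R7)}, with $\nu(\Yo)$ in the interior of $I$. Suppose that $\E\{M_1(U)^2+M_2(U)\mid Y=z\}$ is bounded near $\Yo$ and that
\[
N\,\PP\{M_1(U)>1/r_N\}\to0.
\]
Then the conclusions of Theorem~\ref{thm:main} hold without \textup{(R8)}.
\end{proposition}

The displayed condition holds if $\E M_1(U)^q<\infty$ and $Nr_N^q=O(1)$ for some $q>0$.

\begin{proof}
Now $\|G\|\le C_0M_1(u)$ for a constant $C_0$, and $G$ has Lipschitz constant $C\{M_1(u)+M_2(u)\}$. Replace $G$ by $G\,\mathbf 1\{M_1(u)\le1/r_N\}$. With probability tending to one, $S_N$ is unchanged. The mean $S$ changes by at most $Cr_N$, by \eqref{eq:window} and the inequality $M_1\mathbf 1\{M_1>1/r_N\}\le r_NM_1^2$.

Apply the proof of Lemma~\ref{lem:score} to the truncated function divided by $C_0$. We still have $|r_N\xi_i|\le1$ and $\E\xi_i^2\le C_1h^s$. The Lipschitz constant of $S_N-S$ is $O_p(h^{-s-1})$ by Markov's inequality. The lemma therefore remains valid.

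In the proof of the theorem, the conditional moment bound justifies differentiating $Q$ and gives the same bound on $S(\beta^\circ)$, provided \eqref{eq:unbiased} holds. To check \eqref{eq:unbiased}, note that $t\mapsto\E\{m(t,U)-m(\nu(z),U)\mid Y=z\}$ is nonpositive by Jensen's inequality and vanishes at the interior point $t=\nu(z)$. Its derivative there is zero, and may be taken under the expectation by dominated convergence.
\end{proof}

\subsection{Concavity without a uniform constant}\label{app:concave}

If the constant in the original (R7) is allowed to depend on $N$, that condition still makes $Q(\cdot;y)$ concave. The example in Proposition~\ref{prop:counter} satisfies this reading as well. Given (R8), concavity is enough under the usual nondegeneracy conditions on the link and the kernel.

\begin{proposition}\label{prop:concave}
Assume \textup{(R1)--(R6)} and \textup{(R8)}, and let $\gamma^\circ(y)\in\Gamma$ for $y\in\Yo$. Suppose that $(\psi^{-1})'\ne0$ on $\nu(\Yo)$ and that $\Sigma=\int\phi_p\phi_p^\top K$ is positive definite, as it is when $K\ge0$. If each $Q(\cdot;y)$ is concave on $\Gamma$, the conclusions of Theorem~\ref{thm:main} hold.
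\end{proposition}

\begin{proof}
The negative Hessian of $Q$ with respect to $\beta$ is
\[
\int\kappa\bigl(\phi_p(v)^\top\beta,\,y+hv\bigr)\phi_p(v)\phi_p(v)^\top K(v)\,dv,
\qquad
\kappa(t,z)=-f(z)\int m''(t,u)e^{m(\nu(z),u)}\,du.
\]
By bounded convergence, $\kappa$ is continuous, and hence uniformly continuous, for $t\in I$ and $z$ in a compact neighborhood of $\Yo$. By the chain rule and \eqref{eq:unbiased},
\[
\kappa(\nu(y),y)=f(y)\sigma^2(y)\{(\psi^{-1})'(\nu(y))\}^2,
\]
which is bounded away from zero on $\Yo$.

If $\beta\in B$ and $\|\beta-\beta^\circ\|\le\delta$, then $|\phi_p(v)^\top\beta-\nu(y)|\le C(\delta+h)$ on $[-1,1]^s$. For a small fixed $\delta$ and all large $N$, the negative Hessian at such $\beta$ is therefore close to $\kappa(\nu(y),y)\Sigma$, and its eigenvalues exceed a constant $c_0>0$. Any segment in $B$ starting at $\beta^\circ$ has at least the fraction $\rho=\delta/(\delta+\operatorname{diam}\Gamma)$ of its length within distance $\delta$ of $\beta^\circ$. On the rest of the segment $Q$ is concave. Thus \eqref{eq:mono} holds for $b=\beta^\circ$ with $c_H=c_0\rho$, and \eqref{eq:circ} follows as before.

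The same argument with $(S,\beta^*)$ in place of $(S_N,\hat\beta)$ gives $\|\beta^*-\beta^\circ\|\le Ch^{p+1}$. Lemma~\ref{lem:score} does not use (R7), so the triangle inequality completes the proof.
\end{proof}

\end{document}
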